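# Fair in the Eyes of a Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approval envy, introduced by Shams, Beynier, Bouveret and Maudet, submits every envy relation to a vote of all the agents. We ask how much fairness can be guaranteed in such a vote, when $n$ agents with additive utilities divide indivisible goods into $n$ shares. If nobody may object, it is known that one must tolerate envy up to $\Theta(\sqrt n)$ goods. We prove that majority approval is exponentially cheaper. Every instance has a complete allocation in which, for every ordered pair of shares, a strict majority of the agents sees no envy beyond $O(\log^{17}n)$ goods. The guarantee holds however the shares are assigned, and for large $n$ such an allocation can be found in randomised polynomial time. One half is exactly the threshold: if a fraction $1/2+\varepsilon$ of the agents must agree, for any fixed $\varepsilon>0$, then $\Omega(\sqrt{n/\log n})$ goods may be needed.

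## 1 INTRODUCTION

Envy-freeness makes each agent the only judge of her own share. Van Parijs [20] proposed to listen to the whole society instead, and to reject an allocation when everyone ranks one share above another. Shams, Beynier, Bouveret and Maudet [18] replaced unanimity by a quota: an envy counts when $K$ agents approve it. They singled out the case where every envy is contradicted by a strict majority. They also noted that their notion has no existence guarantee, and raised two further possibilities: letting the others speak even when the agent concerned is content, and asking that a quota of agents find the allocation fair.

Some tolerance is unavoidable, as one valuable good shows. The usual remedy is to disregard envy that disappears when a few goods are removed. If the owner's opinion is decisive, one good suffices [4, 14]. This says little about the opinion of the others, since an agent may be content with a share that everybody else considers derisory. Suppose then that all $n$ agents vote on every ordered pair of shares. *How many goods must be tolerated so that no envy ever collects $K$ votes?* Call this number $c(n,K)$. Utilities are additive throughout the paper.

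The case $K=1$ is consensus division. Manurangsi and Suksompong [16] proved that $c(n,1)=O(\sqrt n)$. Manurangsi and Meka [15], improving on Caragiannis, Larsen and Shyam [5], proved a matching lower bound. Satisfying a fixed set of $n-K+1$ agents gives $c(n,K)=O(\sqrt{n-K+1})$. To our knowledge nothing better was known, and for a majority this is still of order $\sqrt n$.

We show that the answer changes abruptly at one half. For a fixed $\gamma\in(0,1]$:

- if $\gamma\ge 1/2$, then $c(n,\lceil\gamma n\rceil)=O(\log^{17}n)$;
- if $\gamma<1/2$, then $c(n,\lceil\gamma n\rceil)$ lies between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n)$.

The first statement includes $\gamma=1/2$, which is the strict majority quota of [18]. It holds for any number of goods and makes no distributional assumption. We have not optimised the exponent, so the gain is asymptotic.

The idea is as follows. Draw an allocation from a distribution that treats the shares symmetrically. On average, as many agents prefer one share as prefer the other, and a few find them nearly equal. These few may be a fraction of order only $1/\sqrt n$, up to logarithms. They nevertheless decide every vote, provided that the vote counts fluctuate by even less. Our main work is to construct such a distribution for arbitrarily correlated preferences.

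Other related work asks different questions. In democratic fair division [17], members of a group judge only their own group's share, and the fraction guaranteed to be satisfied decreases with the number of groups. Johnston and Kazachkov [13] study when all agents accept all shares up to one good. Gupta et al. [10] circumvent discrepancy bounds in a model where agents choose their own bundles.

**Outline of the paper.** Section 2 gives the model and three standard inequalities. Section 3 defines the notion and states the main theorem. Section 4 proves the lower bounds. The algorithm is described in Section 5 and analysed in Section 6.

## 2 MODEL AND DEFINITIONS

An instance consists of agents $a_1,\dots,a_n$, with $n\ge2$, and a finite set $\mathcal O$ of goods. Each agent $a_k$ has a nonnegative, rational, additive utility function $u_k$. An allocation $\pi=(\pi_1,\dots,\pi_n)$ is a partition of $\mathcal O$ into possibly empty shares. We use $i,j$ for shares, $k$ for voting agents and $g,h$ for goods.

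We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The symbol $\preceq$ is the positive semidefinite order, and $\|\cdot\|$ is the operator norm. The Euclidean and $\ell_1$ norms of a vector are $|y|$ and $|y|_1$. For a random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. We use the following results.

- **Freedman's inequality [9].** If real martingale differences satisfy $|d_g|\le R$ and their conditional variances sum to at most $V$, then $\Pr(|\sum d_g|\ge s)\le2\exp(-s^2/(2V+2Rs))$.
- **The Burkholder–Rosenthal inequality [12].** For real or complex martingale differences and $q\ge2$,
$$\Big\|\sum d_g\Big\|_q\lesssim q\,\Big\|\Big(\sum\mathbb E[|d_g|^2\mid\text{past}]\Big)^{1/2}\Big\|_q+q\,\big\|\max|d_g|\big\|_q .$$
- **The matrix Chernoff bound [19].** Consider independent positive semidefinite $n\times n$ matrices of norm at most $R$ whose sum has expectation $I$. All eigenvalues of the sum lie in $[1/2,3/2]$ with probability at least $1-2ne^{-1/(12R)}$.

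## 3 APPROVAL ENVY UP TO $c$ GOODS

**Definition 1 (Approval up to $c$ goods).** Agent $a_k$ *$c$-approves* the ordered pair $(i,j)$ in $\pi$ if $u_k(\pi_i)<u_k(\pi_j\setminus B)$ for every $B\subseteq\pi_j$ with $|B|\le c$.

For $c=0$, agent $a_i$ $K$-approval envies $a_j$ in the sense of [18] exactly when $K$ agents, including $a_i$, approve $(i,j)$. We use the same terminology, "up to $c$ goods", for general $c$.

**Definition 2 (Consensual allocation).** An allocation is *$(K,c)$-consensual* if every ordered pair is $c$-approved by fewer than $K$ agents. For $1\le K\le n$, let $c(n,K)$ be the least integer $c$ such that every instance with $n$ agents has a $(K,c)$-consensual allocation.

**Observation 1.** An allocation is $(K,c)$-consensual if and only if it is free of $K$-approval envy up to $c$ goods under every reassignment of its shares.

Indeed, if $K$ agents approve $(i,j)$, we can hand $\pi_i$ to one of them.

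**Example 1.** Take three agents and four goods $o_1,\dots,o_4$, where $a_k$ values $o_k$ at $0$ and every other good at $1$. No allocation is $(1,1)$-consensual [13]. In the allocation $(\{o_1,o_2\},\{o_3\},\{o_4\})$, the only $1$-approval is that of the pair $(2,1)$ by $a_3$. This allocation is therefore $(2,1)$-consensual.

Our main result is the following.

**Theorem 1.** *Let $1\le K\le n$ and $t=\max\{0,n/2-K\}$. For additive utilities,*
$$c(n,K)=O\Big(\Big(1+\frac t{\sqrt n}\Big)\log^{17}n\Big).$$
*For $n$ larger than an absolute constant, a randomised polynomial-time algorithm returns an allocation meeting this bound with probability at least $1-1/n$.*

For $K=\lceil n/2\rceil$ we have $t=0$. Every envy beyond $O(\log^{17}n)$ goods is then contradicted by a strict majority.

## 4 SOME LOWER BOUNDS

A single good valued by everyone shows that $c(n,K)\ge1$. We first show that the quota one half cannot be replaced by a smaller constant. As in [5], we use a random instance.

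**Proposition 1.** *If $t=n/2-K>0$, then $c(n,K)=\Omega\big(t^{3/2}/(n\sqrt{\log n})\big)$.*

*Proof.* Let $c=c(n,K)$ and $r=\lfloor t/(4\log_2n)\rfloor$. If $r=0$, the claim follows from $c\ge1$. Otherwise it suffices to refute the conjunction
$$c\le r/2\qquad\text{and}\qquad(4c+1)\sqrt{2/r}\le t/(en).$$
Assume both. Take $rn$ goods, with all utilities independent and uniform in $\{1,2\}$.

In any allocation some share has at least $r$ goods. After $c$ removals it is still worth at least $r/2$ to everyone. So in a $(K,c)$-consensual allocation every share has at least $r/4$ goods. Moreover, for any two shares, more than $2t$ agents approve neither direction. Each of these agents satisfies
$$|u_k(\pi_i)-u_k(\pi_j)|\le2c.\tag{1}$$

Fix an allocation whose shares all have at least $r/4$ goods, and fix $\lfloor n/2\rfloor$ disjoint pairs of shares. The events (1), over these pairs and all agents, are independent. Each difference is a translated binomial variable with at least $r/2$ fair trials. Hence each event has probability at most $(4c+1)\sqrt{2/r}\le t/(en)$.

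At least $T=2t\lfloor n/2\rfloor\ge tn/2$ of the events must occur, while the expected number is at most $T/(2e)$. By the Chernoff bound this has probability at most $2^{-T}$. There are only $n^{rn}\le2^{tn/4}$ allocations. Thus some instance has no $(K,c)$-consensual allocation, a contradiction. ∎

Theorem 1, Proposition 1 and the upper bound of [16] give the threshold announced in the introduction.

**Corollary 1.** *Fix $\gamma\in(0,1]$. If $\gamma\ge1/2$, then $c(n,\lceil\gamma n\rceil)=O(\log^{17}n)$. If $\gamma<1/2$, then $c(n,\lceil\gamma n\rceil)$ is $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n)$.*

One might hope that a single good suffices for a majority. It does not. We use a product of cyclic profiles, as in the study of Condorcet winning sets [6, 8].

**Proposition 2.** *If $n=3p$ and $K\le2p-2$, then $c(n,K)\ge2$. For $p\ge4$ this includes $K=\lceil n/2\rceil$.*

*Proof.* Index the agents, and $n$ of the goods, by $\mathbb Z_3\times\mathbb Z_p$. Agent $(a,b)$ values good $(x,y)$ at
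$$1+p\,((x-a)\bmod3)+((y-b)\bmod p).$$
Add one extra good worth $n+1$ to everyone.

If a share is empty, everyone $1$-approves its envy towards a share with at least two goods. Otherwise one share has two goods and the rest are singletons. It then suffices to find a third good that $2p-2$ agents rank below both.

If the two goods are $(x,y)$ and the extra good, take $(x,y-1)$. If they are $(x,y)$ and $(x,y')$, take $(x-1,0)$. Otherwise they can be written $(x,y)$ and $(x+1,y')$, and we take $(x,y-1)$. The numbers of agents ranking the chosen good below both are $3p-3$, $2p$ and $2p-2$ respectively. ∎

## 5 A RANDOMISED ALGORITHM

For bounded $n$, the bound of Theorem 1 follows from [16]. From now on $n$ is sufficiently large, and we set
$$L=\lceil\ln n\rceil,\quad q=2L,\quad\rho=L^2,\quad\lambda=L^3,\quad J=L^7,\quad\delta=L^{-2},\quad\sigma_*=L^{12},$$
$$\Delta=\big\lceil L^{17}(1+t/\sqrt n)\big\rceil\le n .$$
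We will construct a $(K,7\Delta)$-consensual allocation.

### 5.1 Preparing the instance

We separate large and small goods as in [16]. Add worthless goods, if needed, so that there are at least $4\Delta n$ goods. Let $T_k$ consist of the $4\Delta n$ goods that $a_k$ values most, and let $\mu_k$ be her least utility for a good of $T_k$. Put $v_{kg}=u_k(g)/\mu_k$ if $g\notin T_k$ and $\mu_k>0$, and $v_{kg}=0$ otherwise. Each good now has a vector $v_g\in[0,1]^n$.

**Lemma 1.** *Suppose that every share contains between $\Delta$ and $7\Delta$ goods of $T_k$, and that $\sum_{g\in\pi_j}v_{kg}-\sum_{g\in\pi_i}v_{kg}\le\Delta$. Then $a_k$ does not $7\Delta$-approve $(i,j)$.*

*Proof.* We have $u_k(\pi_j\setminus T_k)\le u_k(\pi_i\setminus T_k)+\Delta\mu_k\le u_k(\pi_i)$. ∎

The next lemma removes the dependence on the number of goods. A fractional allocation is an array $x_{gi}\ge0$ with $\sum_ix_{gi}=1$ for each $g$.

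**Lemma 2.** *One can compute a set $U\supseteq\bigcup_kT_k$ of at most $n^6$ goods and a fractional allocation $x$ with the following properties: $x$ is integral outside $U$; $|x_{gi}-1/n|\le n^{-2}$ for $g\in U$; and $\sum_gx_{gi}v_g$ does not depend on $i$.*

*Proof.* Set aside $\bigcup_kT_k$, which has at most $4n^3$ goods, and divide these goods equally. Then repeat the following $2n^4$ times: set aside at most $n$ of the remaining goods, chosen so that every remaining vector is a linear combination of theirs with coefficients in $[-2,2]$. A basis of maximum volume has this property, and a suitable basis can be found in polynomial time [2]. Let $U'$ be the union of these bases, and let $U=U'\cup\bigcup_kT_k$. By averaging over the bases, every $g\notin U$ satisfies
$$v_g=\sum_{h\in U'}\beta_{gh}v_h\qquad\text{with }|\beta_{gh}|\le n^{-4}.$$

Consider the fractional allocations of $\mathcal O\setminus U$ that give every share the same vector sum. A vertex of this polytope has at most $|\mathcal O\setminus U|+n^2$ nonzero entries, so it splits at most $n^2$ goods. Round these goods arbitrarily, and let $e_{gi}\in[-1,1]$ be the changes made. Note that $\sum_ie_{gi}=0$. Setting $x_{hi}=1/n-\sum_ge_{gi}\beta_{gh}$ for $h\in U'$ cancels the rounding errors. ∎

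For $A\subseteq U$ let $C(A)=\frac1n\sum_{g\in A}v_gv_g^{\mathsf T}$, and put $\bar C=C(U)/J$.

**Lemma 3.** *The set $U$ can be split into groups $U_1,\dots,U_J$ such that $C(U_s)\preceq2\bar C+\rho I$ and $\bar C\preceq2C(U_s)+\rho I$ for every $s$.*

*Proof.* Assign the goods to groups independently and uniformly, and let $H=(\bar C+\rho I)^{-1/2}$. The matrix $H(C(U_s)+\rho I)H$ has expectation $I$. It is the sum of $\rho$ copies of $H^2$ and one independent term per good. All these terms have norm at most $1/\rho$. By the matrix Chernoff bound, the conclusion fails with probability at most $2nJe^{-L^2/12}=o(1)$. ∎

These inequalities can be tested, so we resample until they hold and then fix the groups.

### 5.2 Weighting the agents

Let $W=\operatorname{diag}(w_1,\dots,w_n)$, where $w_k>0$ and $\sum_kw_k=1/\lambda$. For $C\succeq0$ define
$$G(C)=W^{-1}-(I+CW)^{-1}W^{-1}.$$
This matrix is symmetric, and minimising a quadratic function gives
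$$y^{\mathsf T}G(C)y=\min_{y'+y''=y}\big(y'^{\mathsf T}Cy'+y''^{\mathsf T}W^{-1}y''\big).\tag{2}$$
So $G$ is monotone and $0\preceq G(C)\preceq W^{-1}$.

Write $\bar G=G(\bar C)$ and $G_s=G(C(U_s))$. Since $W^{-1}\succeq\lambda I\succeq2\rho I$, in (2) we have $\rho|y'|^2\le2\rho|y|^2+y''^{\mathsf T}W^{-1}y''$. Lemma 3 therefore gives
$$G_s\preceq2\bar G+2\rho I,\qquad\bar G\preceq2G_s+2\rho I.\tag{3}$$

Define
$$\sigma_k=\max\Big\{\sigma_*,\sqrt{\bar G_{kk}}\Big\},\qquad S=\sum_k\frac1{\sigma_k}.$$
The number $\sigma_k$ will bound the scale of the differences that $a_k$ sees between shares. The number $S$ will control both how many agents are nearly indifferent and how much a vote fluctuates. To achieve this we give more weight to agents who see small differences. The iteration below is modelled on the one for Lewis weights [7].

**Lemma 4.** *One can compute weights with sum $1/\lambda$ such that $w_k\ge\frac1{3\lambda}\big(\frac1n+\frac1{S\sigma_k}\big)$ for all $k$.*

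*Proof.* Let $\Psi(w)_k=\frac1{2\lambda}(\frac1n+\frac1{S\sigma_k})$, where $S$ and $\sigma_k$ are computed from $w$. These numbers again sum to $1/\lambda$. For two weight vectors, let $\alpha\le1\le\beta$ be the least and greatest of the ratios $w'_k/w_k$, and put $d(w,w')=\ln(\beta/\alpha)$.

By (2), $\bar G/\beta\preceq\bar G'\preceq\bar G/\alpha$, and so $\sigma_k/\sigma'_k\in[\sqrt\alpha,\sqrt\beta]$. The coordinate ratios of the probability vectors $(1/(S'\sigma'_k))_k$ and $(1/(S\sigma_k))_k$ thus lie in an interval that contains $1$ and has logarithmic length at most $d(w,w')/2$. Adding $1/n$ to both vectors moves each ratio towards $1$. Hence $\Psi$ contracts $d$ by a factor of at least two.

For uniform $w$ we have $d(w,\Psi(w))\le\ln(n+1)$. After $O(\log\log n)$ iterations we reach a vector with $w\ge\frac45\Psi(w)$. This proves the claim, with room for rational approximation. ∎

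Fix these weights. Since $\bar G_{kk}\le1/w_k\le3\lambda n$, we have
$$\sigma_*\le\sigma_k\le L^2\sqrt n,\qquad S\ge1.\tag{4}$$
We write $\langle y,y'\rangle=y^{\mathsf T}Wy'$. Note that $\langle v_g,v_g\rangle\le1/\lambda$.

### 5.3 Allocating the goods

Goods are allocated one at a time, with a small linear bias against the current imbalance. This principle comes from the self-balancing walk [1]. The correction by ridge regression is related to the Gram–Schmidt walk [3, 11]. All the properties we need are proved below.

Within a group $U_s$, number the goods $1,\dots,m_s$ and define
$$C_g=\frac1n\sum_{h>g}v_hv_h^{\mathsf T},\qquad R_g=(I+C_gW)^{-1},\qquad b_g=R_gv_g .$$
We omit the index $s$ when only one group is involved.

**Algorithm 1.**

1. Relabel the shares of $x$ by a uniformly random permutation. Allocate the goods outside $U$ according to $x$.
2. For each group in turn, start from $Z_i(0)=0\in\mathbb R^n$ for every $i$. For $g=1,\dots,m_s$:
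   - Put $p_{gi}=x_{gi}-\frac1n\langle v_g,Z_i(g-1)\rangle$. If some $p_{gi}$ is outside $[\frac1{2n},\frac3{2n}]$, record a *failure* and use $p_{gi}=1/n$ for all $i$ instead.
   - Give $g$ to one share, choosing $i$ with probability $p_{gi}$. Let $X_{gi}$ be the indicator of this choice and let $\xi_{gi}=X_{gi}-p_{gi}$.
   - Put $Z_i(g)=Z_i(g-1)+\xi_{gi}b_g$ for every $i$.

The $p_{gi}$ sum to one because $\sum_iZ_i(g)=0$ throughout. Given the relabelled $x$, the groups are independent. Let $Y_i^s$ be the final value of $Z_i$ in group $s$, and let $Y_i=\sum_sY_i^s$. By step 1, the law of $(Y_1,\dots,Y_n)$ is invariant under permutations of the shares.

Define $\Lambda_{gh}=\frac1n\langle v_g,b_h\rangle$ for $g>h$, and $\Lambda_{gh}=0$ otherwise. In the absence of failure,
$$p_{gi}=x_{gi}-\sum_h\Lambda_{gh}\xi_{hi}.\tag{5}$$

**Lemma 5.** *In each group:*

*(a) $\langle b_g,b_g\rangle\le1/\lambda$ and $0\le\langle v_g,b_g\rangle\le1/\lambda$;*

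*(b) $G(C_g)\preceq\frac1n\sum_{h>g}b_hb_h^{\mathsf T}\preceq2G(C_g)\preceq2W^{-1}$;*

*(c) $|y^{\mathsf T}b_g|\le|y|_1+\sqrt{y^{\mathsf T}G(C_g)y/\lambda}$ for every $y\in\mathbb R^n$;*

*(d) $\|\Lambda\|\le3$, and every column of $\Lambda$ has Euclidean norm at most $n^{-1/2}$.*

*Proof.* (a) The operator $C_gW$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$. So $R_g$ is self-adjoint with spectrum in $(0,1]$.

(b) The Sherman–Morrison formula gives
$$G(C_{h-1})-G(C_h)=\frac{b_hb_h^{\mathsf T}}{n+\langle v_h,b_h\rangle}.$$
Sum over $h>g$ and use (a).

(c) We have $v_g-b_g=G(C_g)Wv_g$. Apply the Cauchy–Schwarz inequality for the form $G(C_g)$, and use $v_g^{\mathsf T}WG(C_g)Wv_g\le\langle v_g,v_g\rangle\le1/\lambda$.

(d) The squared norm of column $h$ is
$$\tfrac1n\langle b_h,C_hWb_h\rangle=\tfrac1n\langle b_h,v_h-b_h\rangle\le\tfrac1n.$$
For the operator norm, take any real vector $\xi$. Put $f=\Lambda\xi$, $Z(g)=\sum_{h\le g}\xi_hb_h$ and $E_g=\langle Z(g),(I+C_gW)Z(g)\rangle\ge0$. Since $\langle v_g,Z(g-1)\rangle=nf_g$, expanding gives
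$$E_g-E_{g-1}=-nf_g^2+2n\xi_gf_g+\xi_g^2\langle v_g,b_g\rangle .$$
Summing over $g$ yields $|f-\xi|^2\le2|\xi|^2$, and hence $|f|\le3|\xi|$. ∎

By (3), (b) and (c), in every group
$$\frac1n\sum_gb_{kg}^2\le6\sigma_k^2,\qquad\max_g|b_{kg}|\le\sigma_k.\tag{6}$$

We will use the Burkholder–Rosenthal inequality in the following form. If each complex variable $H_g$ is determined before good $g$ is allocated, then
$$\Big\|\sum_gH_g\xi_{gi}\Big\|_q\lesssim q\Big(\frac1n\sum_g\|H_g\|_q^2\Big)^{1/2}+q\max_g\|H_g\|_q .\tag{7}$$
Here we used Minkowski's inequality and the bound $\|\max_g|H_g|\|_q\le|U|^{1/q}\max_g\|H_g\|_q$, where $|U|^{1/q}\le e^3$.

**Lemma 6.** *For every relabelling of $x$, the probability of a failure is $e^{-\Omega(L^3)}$. If there is no failure, then $\sum_{g\in\pi_j}v_g-\sum_{g\in\pi_i}v_g=Y_j-Y_i$ for all $i,j$.*

*Proof.* Fix $g$ and $i$. The sum $\langle v_g,Z_i(g-1)\rangle=\sum_{h<g}\langle v_g,b_h\rangle\xi_{hi}$ is a martingale. By Lemma 5, its increments are at most $1/\lambda$ and its conditional variances sum to at most $3/\lambda$. Freedman's inequality shows that its absolute value exceeds $1/4$ with probability $e^{-\Omega(\lambda)}$. A union bound over at most $n^7$ pairs $(g,i)$ proves the first claim.

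Without failure,
$$(I+C_gW)Z_i(g)-(I+C_{g-1}W)Z_i(g-1)=\Big(\xi_{gi}-\tfrac1n\langle v_g,Z_i(g-1)\rangle\Big)v_g=(X_{gi}-x_{gi})v_g .$$
As $C_{m_s}=0$, we get $Y_i=\sum_{g\in U}(X_{gi}-x_{gi})v_g$. Now apply Lemma 2. ∎

## 6 COUNTING THE VOTES

Fix $i\ne j$. Put $D^s=Y_j^s-Y_i^s$ and $D=\sum_sD^s$. We must bound the number of agents with $D_k>\Delta$. By (6), (7) and Markov's inequality,
$$\|D_k\|_q\lesssim q\sqrt J\,\sigma_k,\qquad\Pr(|D_k|>L^5\sigma_k)\le n^{-5}.\tag{8}$$

This will settle the agents with $\sigma_k=\sigma_*$. Let $V^+$ be the set of the other indices; they satisfy $\bar G_{kk}=\sigma_k^2$. By (4), $V^+$ splits into $O(L)$ *classes* of the form $V=\{k:\sigma<\sigma_k\le2\sigma\}$ with $\sigma\ge\sigma_*$. For such a class put $N=2\sigma S$ and $P=3\lambda N$. The definition of $S$ and Lemma 4 give
$$|V|\le N,\qquad1/w_k\le P\quad(k\in V).\tag{9}$$

A vote count is not a linear function of the allocation. We control it through the sums $\sum_{k\in V}e^{\mathrm i\theta D_k}$, treating small and large $\theta$ separately.

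### 6.1 Low frequencies

**Lemma 7.** *For a class $V$ and $0<\theta\le\delta/\sigma$,*
$$\Big\|\sum_{k\in V}\big(e^{\mathrm i\theta D_k}-\mathbb Ee^{\mathrm i\theta D_k}\big)\Big\|_q\lesssim L^8S .$$

*Proof.* In the first three steps we fix one group and condition on $x$. We approximate each $e^{\mathrm i\theta D_k^s}$ by a multiple of a product martingale with deterministic coefficients.

*Step 1: the coefficients.* For a complex matrix $A$, with rows indexed by $V$ and columns by the group, define the norms
$$\alpha(A)=\max\Big\{\max_k\frac{|A_{k\cdot}|}{\sqrt n},\ \max_{k,g}|A_{kg}|\Big\},\qquad\beta(A)=\max\Big\{\frac{\|A\|}{\sqrt n},\ \max_g|A_{\cdot g}|\Big\}.$$
The matrix $B=(b_{kg})$ satisfies $\alpha(B)\le5\sigma$ by (6). It satisfies $\beta(B)\le\sqrt{2P}$ by (9) and Lemma 5(a,b). By Lemma 5(d), multiplying on the right by $\Lambda$ increases each of the two norms by a factor of at most $3$.

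Let $\chi(z)=e^z-1-z$, applied entrywise. If $\alpha(A)\le1$, then $|\chi(A_{kg})|\le|A_{kg}|^2$, and therefore
$$\alpha(\chi(A))\le\alpha(A)^2,\qquad\beta(\chi(A))\le\alpha(A)\beta(A).$$
For the operator norm this is Schur's test: the absolute row sums of $\chi(A)$ are at most $n\alpha(A)^2$, and the absolute column sums are at most $\beta(A)^2$.

It follows that the map $A\mapsto\mathrm i\theta B-\chi(A)\Lambda$ preserves the set $\{\alpha\le10\delta,\ \beta\le3\theta\sqrt P\}$. Since $\Lambda$ is strictly triangular, iterating from $0$ reaches a fixed point after finitely many steps. We obtain a matrix $\zeta$ in this set with
$$\zeta+\chi(\zeta)\Lambda=\mathrm i\theta B.\tag{10}$$
Put $z_{kg}=e^{\zeta_{kg}}-1$. Then $\alpha(z)\lesssim\delta$ and $\beta(z)\lesssim\theta\sqrt P$. Neither $\zeta$ nor $z$ depends on $x$.

*Step 2: concentration of the martingales.* Define
$$M_k(g)=\prod_{h\le g}\big(1+z_{kh}\xi_{hj}+\bar z_{kh}\xi_{hi}\big).$$
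Let $\mathcal E$ be the maximum of $\|\sum_ky_k(M_k(g)-1)\|_q$ over all $g$ and all unit vectors $y\in\mathbb C^V$. It is finite. We have
$$\sum_ky_k(M_k(g)-1)=\sum_{h\le g}(H_h\xi_{hj}+H'_h\xi_{hi}),\qquad H_h=\sum_ky_kz_{kh}M_k(h-1),$$
where $H'_h$ is defined in the same way with $\bar z$. Writing $M_k=1+(M_k-1)$ gives
$$\|H_h\|_q\le\Big|\sum_ky_kz_{kh}\Big|+\mathcal E\Big(\sum_k|y_kz_{kh}|^2\Big)^{1/2},$$
and likewise for $H'_h$. So (7) yields $\mathcal E\lesssim q\beta(z)+q\alpha(z)\mathcal E$. Since $q\alpha(z)\lesssim1/L$, the last term can be absorbed, and
$$\mathcal E\sqrt N\lesssim q\theta\sqrt{PN}\lesssim q\delta\sqrt\lambda\,S\lesssim LS.\tag{11}$$

*Step 3: comparison with the exponential.* Fix $k$ and omit it from the notation. At most one of $X_{gi},X_{gj}$ is nonzero, so
$$\log(1+z_gX_{gj}+\bar z_gX_{gi})=\zeta_gX_{gj}+\bar\zeta_gX_{gi}.$$
Also $|z_gp_{gj}+\bar z_gp_{gi}|\lesssim|\zeta_g|/n$. By Taylor expansion, the logarithm of the $g$th factor of $M$ is
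$$\zeta_g\xi_{gj}-\chi(\zeta_g)p_{gj}+\bar\zeta_g\xi_{gi}-\overline{\chi(\zeta_g)}\,p_{gi}+O\Big(\frac{|\zeta_g|^2}n\Big(X_{gi}+X_{gj}+\frac1n\Big)\Big).$$

Suppose there is no failure. Substitute (5), with $x_{gi}=1/n+O(n^{-2})$, and sum over $g$. By (10), the coefficient of $\xi_{gj}$ becomes $\mathrm i\theta b_{kg}$ and that of $\xi_{gi}$ becomes $-\mathrm i\theta b_{kg}$. Thus
$$\kappa_kM_k(m_s)=e^{\mathrm i\theta D_k^s+r_k},\qquad\kappa_k=\exp\Big(\frac2n\sum_g\operatorname{Re}\chi(\zeta_{kg})\Big)\le2,$$
where
$$|r_k|\lesssim\frac1n\Big(1+\sum_g|\zeta_{kg}|^2(X_{gi}+X_{gj})\Big).$$
The terms of the last sum are $O(\delta^2)$, and so is the sum of their conditional means. By Freedman's inequality the sum exceeds $1$ with probability $e^{-\Omega(L^4)}$.

Together with Lemma 6, this shows that $|\kappa_kM_k(m_s)-e^{\mathrm i\theta D_k^s}|\lesssim1/n$ for all $k\in V$, outside an event of probability at most $n^{-q}$. Hence, for any fixed coefficients with $|y_k|\le1$, (11) gives
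$$\Big\|\sum_{k\in V}y_k\big(e^{\mathrm i\theta D_k^s}-\kappa_k\big)\Big\|_q\lesssim LS.\tag{12}$$
The exceptional event contributes $O(1)$, because the sum in (12) never exceeds $3n$ in absolute value.

*Step 4: combining the groups.* Let $\varphi_k^s=\mathbb Ee^{\mathrm i\theta D_k^s}$ be the unconditional expectation. Averaging (12) gives $|\sum_ky_k(\varphi_k^s-\kappa_k)|\lesssim LS$. So for every $x$, (12) also holds with $\varphi_k^s$ in place of $\kappa_k$. Now write
$$e^{\mathrm i\theta D_k}-\prod_s\varphi_k^s=\sum_s\Big(\prod_{r<s}e^{\mathrm i\theta D_k^r}\prod_{r>s}\varphi_k^r\Big)\big(e^{\mathrm i\theta D_k^s}-\varphi_k^s\big).$$
Given $x$ and the earlier groups, the coefficient in the large parentheses is fixed and has modulus at most $1$. The sum over $k\in V$ therefore has $L^q$ norm $\lesssim JLS=L^8S$. Centring at the expectation at most doubles this bound. ∎

### 6.2 High frequencies

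**Lemma 8.** *Let $y\in\mathbb R^n$ satisfy $|y|_1\le2L^{-4}$ and $y^{\mathsf T}\bar Gy\ge\delta^2/4$. Then $|\mathbb Ee^{\mathrm iy^{\mathsf T}D}|\le n^{-q}$.*

*Proof.* Put $\varepsilon=\delta/4$. Then $|y|_1\le\varepsilon$, and by (3) every group satisfies
$$y^{\mathsf T}G_sy\ge\delta^2/8-\rho|y|^2\ge\varepsilon^2.$$
Fix a group, and let $g_*$ be the first index with $y^{\mathsf T}G(C_{g_*})y<\varepsilon^2$. Lemma 5(b,c) gives
$$|y^{\mathsf T}b_g|\le2\varepsilon\quad(g\ge g_*),\qquad\varepsilon^2\le\frac1n\sum_{g\ge g_*}(y^{\mathsf T}b_g)^2\le3\varepsilon^2 .$$

Let $T=\sum_{g\ge g_*}(y^{\mathsf T}b_g)(\xi_{gj}-\xi_{gi})$, and condition on everything before $g_*$. The conditional variance of each $\xi_{gj}-\xi_{gi}$ lies in $[\frac1{2n},\frac3n]$. So $\mathbb ET=0$ and $\mathbb ET^2\ge\varepsilon^2/2$, while the Burkholder–Rosenthal inequality gives $\mathbb E|T|^3\lesssim\varepsilon^3$. Taylor expansion yields $|\mathbb Ee^{\mathrm iT}|\le1-\varepsilon^2/5$.

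The same bound follows for $|\mathbb E[e^{\mathrm iy^{\mathsf T}D^s}\mid x]|$. The groups are independent given $x$, so
$$|\mathbb Ee^{\mathrm iy^{\mathsf T}D}|\le e^{-J\varepsilon^2/5}=e^{-L^3/80}\le n^{-q}.\qquad∎$$

**Lemma 9.** *For a class $V$ and $\delta/\sigma<\theta\le L^{-5}$, we have $\|\sum_{k\in V}e^{\mathrm i\theta D_k}\|_q\lesssim L^4S$.*

*Proof.* Call $k,k'\in V$ *neighbours* if $|\bar G_{kk'}|\ge\sigma^2/(2q)$. Every index is its own neighbour. By (9), the submatrix of $\bar G$ on $V$ has norm at most $P$. Hence
$$\sum_{k'\in V}\bar G_{kk'}^2\le P\,\bar G_{kk}\le4P\sigma^2,$$
and every index has at most $d=\min\{|V|,16q^2P/\sigma^2\}$ neighbours.

Since $q$ is even, $\mathbb E|\sum_ke^{\mathrm i\theta D_k}|^q$ is a sum over the tuples $(k_1,\dots,k_q)\in V^q$. The term of a tuple is $\mathbb Ee^{\mathrm iy^{\mathsf T}D}$, where $y=\theta\sum_l(-1)^le_{k_l}$ and the $e_k$ are the coordinate vectors. Note that $|y|_1\le2L^{-4}$. Join two distinct positions of the tuple when their entries are neighbours.

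Suppose that some position, with entry $k$, is isolated. Then
$$|e_k^{\mathsf T}\bar Gy|\ge\theta(\sigma_k^2-\sigma^2/2)\ge\theta\sigma_k^2/2.$$
By Cauchy–Schwarz, $y^{\mathsf T}\bar Gy\ge\theta^2\sigma_k^2/4\ge\delta^2/4$. By Lemma 8, all such tuples together contribute at most $1$.

In any other tuple, the graph on the positions has $r\le q/2$ components. There are at most $q^q$ rooted spanning forests on the positions. Each forest with $r$ roots accounts for at most $|V|^rd^{q-r}\le(Nd)^{q/2}$ tuples. The norm is therefore at most
$$1+q\sqrt{Nd}\lesssim1+q^2\sqrt\lambda\,N/\sigma\lesssim L^4S.\qquad∎$$

### 6.3 Proof of the main theorem

Let $\Phi$ be the standard normal distribution function. We smooth the vote count by putting
$$\phi(y)=\Phi\Big(\frac{y-\Delta/2}{L^6}\Big),\qquad F=\sum_{k\in V^+}\phi(D_k).$$

**Proposition 3.** $\Pr(F>\mathbb EF+L^{11}S)\le n^{-5}$.

*Proof.* Let $Q(\theta)=\|\sum_{k\in V^+}(e^{\mathrm i\theta D_k}-\mathbb Ee^{\mathrm i\theta D_k})\|_q$. Fourier inversion gives
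$$\phi(y)=\frac12+\frac1\pi\int_0^\infty\sin\big(\theta(y-\Delta/2)\big)\,e^{-L^{12}\theta^2/2}\,\frac{d\theta}\theta .$$
By Minkowski's inequality,
$$\|F-\mathbb EF\|_q\le\int_0^\infty Q(\theta)\,e^{-L^{12}\theta^2/2}\,\frac{d\theta}\theta.$$

For $\theta\le n^{-2}$, (4) and (8) give $Q(\theta)\le2\theta\sum_k\|D_k\|_q\le n^2\theta$. For $\theta>L^{-5}$ we use $Q(\theta)\le2n$. These two ranges contribute at most $1+2ne^{-L^2/2}$.

Between them, Lemmas 7 and 9, summed over the $O(L)$ classes, give $Q(\theta)\lesssim L^9S$. Hence $\|F-\mathbb EF\|_q\lesssim L^{10}S$, and Markov's inequality finishes the proof. ∎

It remains to show that the nearly indifferent agents outweigh this fluctuation.

**Proposition 4.** *If $t\le n/L$, then $\mathbb EF\le n/2+1-\Omega(L^{12}S+Lt)$.*

*Proof.* Let $\tau_k=\Pr(|D_k|\le\Delta/4)$. The law of $D_k$ is symmetric. The quantity $\phi(y)+\phi(-y)$ is always at most $1$, and it is at most $1/n$ when $|y|\le\Delta/4$. Therefore
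$$\mathbb EF\le\sum_{k=1}^n\frac{1-\tau_k+1/n}2\le\frac n2+1-\frac12\sum_k\tau_k .$$

Fix $k$, and consider the $k$th coordinates of $Y_1,\dots,Y_n$. By (6), each has second moment at most $9J\sigma_k^2$. With probability at least $1/2$ their squares sum to at most $18nJ\sigma_k^2$. In that case $n'\ge n/2$ of them lie in $[-6\sqrt J\sigma_k,6\sqrt J\sigma_k]$.

Cut this interval into $R=\lceil48\sqrt J\sigma_k/\Delta\rceil\le n/4$ pieces of length at most $\Delta/4$. At least $n'^2/R-n'\ge n^2/(8R)$ ordered pairs of distinct shares fall in a common piece. All pairs have the same law, so
$$\tau_k\ge\frac1{16R}\gtrsim\min\Big\{1,\frac\Delta{\sqrt J\sigma_k}\Big\}.$$
This minimum is at least $L^{12}/\sigma_k$, because $\sigma_k\ge L^{12}$ and $\Delta\ge L^{17}$. It is also at least $Lt/n$, by (4) and $t\le n/L$. Summing over $k$ proves the claim. ∎

*Proof of Theorem 1.* For every $k$ and $i$, the conditional probabilities $p_{gi}$ with $g\in T_k$ sum to a number in $[2\Delta,6\Delta]$. By Freedman's inequality, $\Delta\le|\pi_i\cap T_k|\le7\Delta$ except with probability $e^{-\Omega(\Delta)}$.

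Take a union bound over these events, Lemma 6, (8) and Proposition 3. With probability at least $1-1/n$, all these counts are in range, there is no failure, and every ordered pair $(i,j)$ satisfies
$$|D_k|\le L^5\sigma_k\ \text{ for all }k,\qquad F\le\mathbb EF+L^{11}S.$$
By Lemmas 1 and 6, an agent $a_k$ can then $7\Delta$-approve $(i,j)$ only if $D_k>\Delta$.

If $t>n/L$, then $\Delta\ge L^{16}\sqrt n\ge L^5\sigma_k$ for all $k$, and nobody approves.

Suppose that $t\le n/L$. An index outside $V^+$ has $D_k\le L^{17}\le\Delta$. An index with $D_k>\Delta$ has $\phi(D_k)\ge1-1/n$. By Proposition 4 and $S\ge1$, the number of approvals is at most
$$F+1\le\frac n2+2+L^{11}S-\Omega(L^{12}S+Lt)<\frac n2-t\le K .$$

In both cases the allocation is $(K,7\Delta)$-consensual. It remains so when the added worthless goods are deleted. The construction uses linear programming and polynomially many matrix operations and random choices, so it runs in randomised polynomial time. ∎

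## 7 CONCLUSION

With additive utilities, there is always an allocation in which every comparison between two shares is found fair by a strict majority, up to polylogarithmically many goods. Asking for any larger constant fraction of the agents costs nearly as much as asking for all of them. The majority quota proposed in [18] is thus the point at which fairness in the eyes of others becomes cheap.

Three questions remain open. First, we do not know whether $c(n,\lceil n/2\rceil)$ is bounded by a constant; Proposition 2 only rules out one good. Second, for $K=n/2-t$ our bounds are polylogarithmic for $t\le\sqrt n$ and polynomial for $t\ge n^{2/3+\varepsilon}$, which leaves the exact width of the transition undetermined. Third, the majority that accepts a comparison need not include the owner of the share. It would be interesting to obtain Theorem 1 with an allocation that the owners also find envy-free up to one good.
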